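# Two Extra Transmissions Are Necessary: Lower Bounds for Minimum Battery Broadcast in Wireless Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Minimum Battery $k$-Broadcast problem, a root must broadcast $k$ times over a directed graph with edge-weights. Each round uses a spanning arborescence, and every node pays for the edges that leave it. The goal is to minimize the largest total payment of a node. Nutov and Segal gave a 6-approximation algorithm, and for unit weights an additive error of 3 is achievable. The analogous degree problem for $k$ spanning trees of an undirected graph can be solved with additive error 1.

We prove that for every sufficiently large constant $k$, additive error 1 is NP-hard to achieve in directed graphs with unit weights. The same reduction shows that for weights in $\{0,1\}$, every ratio below 3 is NP-hard to achieve. This matches an algorithm of Fukunaga, Nutov and Ravi. We also construct instances on which the natural linear program has integrality gap 3 and additive gap 2.

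**Index terms:** Hardness of approximation, Degree-bounded network design, Arborescence packing, Ad-hoc networks.

## 1 Introduction

A designer who knows how many broadcasts a wireless network must perform has to decide how large its batteries should be. Computing the smallest sufficient battery is NP-hard even when all transmissions cost the same. One may still hope to come within a single transmission of the optimum, as is possible for undirected degree-bounded spanning trees. We show that for a large constant number of rounds, this would imply P = NP.

### 1.1 The model

We use the model of Nutov and Segal [13]. Links are directed and messages are indivisible. Antennas are unidirectional, so a node pays separately for each neighbor to which it sends. Receiving is free. Different rounds may use different trees, and a link may be used in any number of rounds.

### 1.2 Formal definition of the problems

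All arborescences are spanning and directed away from the root $r$. We write $\delta(v)$ for the set of edges leaving a node $v$, and $\delta^{in}(S)$ for the set of edges entering a node set $S$. For a vector $x$, let $x(F)=\sum_{e\in F}x(e)$.

**Minimum Battery $k$-Broadcast**
*Instance:* A directed graph $G=(V,E)$ with weights $w(e)\ge 0$, a root $r$, and an integer $k$.
*Objective:* Find arborescences $T_1,\dots,T_k$ that minimize $\max_v\sum_i w(\delta_{T_i}(v))$.

We denote the optimum by $b^*$. In **Minimum Battery $k$-Mixedcast**, the batteries must also pay for $\gamma k$ spanning trees directed towards $r$, where $\gamma\ge0$ is a given integer.

Our proofs pass through a version in which some links can be used only once.

**Definition 1.1** *A* network *is a directed multigraph with a root $r$, a set $W\subseteq V\setminus\{r\}$ of* weak *nodes, and a set of* limited *edges, none of which has an end in $W$. The other edges are* ordinary. *Given $k$, a* $b$-solution *is a vector $x\ge0$ on the edges such that*

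$$
\begin{array}{ll}
x(\delta^{in}(S))\ge k & \text{for all } \emptyset\ne S\subseteq V\setminus\{r\},\\
x(\delta(v))\le b & \text{for all } v\in W,\\
x(e)\le 1 & \text{for all limited edges } e.
\end{array}
$$

Suppose there are no limited edges. By Edmonds' theorem [5], an integral $b$-solution then exists if and only if there are $k$ arborescences in which every weak node has total out-degree at most $b$.

### 1.3 Previous work

Nutov and Segal [13, Theorem 1.3] obtained ratio 6 for Minimum Battery $k$-Broadcast by rounding the cut relaxation, using a theorem of Nutov [12]. With unit weights, and with $k$ parallel copies of each edge, the task is to find a $k$-edge-outconnected subgraph under out-degree bounds $b(v)$. For this task Bansal, Khandekar and Nagarajan [3] achieved degrees $b(v)+4$, and $b(v)+2$ when $k=1$. Nutov [12] improved the first bound to $b(v)+3$. Fukunaga, Nutov and Ravi proved a theorem on biset functions, of which we need the following special case.

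**Theorem ([7])** *Let $f$ be an intersecting supermodular set function whose cut constraints can be separated in polynomial time, and let $b(v)$ be integer bounds. Suppose that a given directed graph has a subgraph with out-degrees at most $b(v)$ in which at least $f(S)$ edges enter every set $S$. Then a subgraph meeting the same cut requirements with out-degrees at most $2b(v)+1$ can be found in polynomial time.*

In undirected graphs, Fürer and Raghavachari [8] obtained additive error 1 for one spanning tree. The theorem of Király, Lau and Singh [9] on degree-bounded matroid bases, applied to a union of graphic matroids, gives additive error 1 for any number of trees.

Much less is known from below. Hamiltonian Path rules out additive error 0 and ratios below 2, and we know of no stronger published bound for our problem. The weighted problem contains makespan minimization on unrelated machines. That problem is NP-hard to approximate below $3/2$ [10], and hard below 2 under the Almost-Exponential Time Hypothesis [2]. The integrality gap in [3] trades degrees against edge costs, which our problem does not have.

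### 1.4 Our contributions

**Theorem 1.1** *For every sufficiently large constant $k$, given a directed graph with a root $r$ and a set $W\subseteq V\setminus\{r\}$, it is NP-hard to distinguish between the following cases.*

- *There are $k$ arborescences in which every node of $W$ has total out-degree at most 1.*
- *In any $k$ arborescences, some node of $W$ has total out-degree at least 3.*

Taking $k$ copies of each edge, we see that degrees $b(v)+1$ are NP-hard to achieve for the subgraph problem of [3, 12]. For batteries we get the following.

**Corollary 1.2** *Let $k$ be a sufficiently large constant and assume $\mathrm P\ne\mathrm{NP}$.*

1. *For unit weights, no polynomial time algorithm for* Minimum Battery $k$-Broadcast *guarantees battery $b^*+1$.*
2. *For weights in $\{0,1\}$, the best ratio achievable in polynomial time is exactly 3.*

*Both lower bounds also hold for* Minimum Battery $k$-Mixedcast, *for every $\gamma$.*

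**Proof:** Take an $n$-node instance from Theorem 1.1. For part 1, give every node of $W$ edges to $n$ new private leaves. This adds exactly $kn$ to its consumption, while a node outside $W$ never consumes more than $kn$. Hence $b^*\le kn+1$ in the first case, and $b^*\ge kn+3$ in the second.

For part 2, give weight 1 to the edges leaving nodes of $W$ and weight 0 to the rest. The two cases become $b^*\le1$ and $b^*\ge3$.

For the matching algorithm, first test whether the edges of weight 0 contain an arborescence. If they do not, then $b^*\ge1$. Make $k$ copies of every edge and buy all copies of weight 0. The residual requirement is intersecting supermodular, and it can be separated by minimum cut computations. Running the algorithm of [7] for each $b\le kn$ gives battery at most $2b^*+1\le3b^*$.

For Mixedcast, add an edge to $r$ from every other node, of weight 1 in part 1 and of weight 0 in part 2. No broadcast tree uses these edges. The convergecast rounds cost every non-root node exactly $\gamma k$ in part 1, and they can be performed for free in part 2. $\square$

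| Weights | Measure | Earlier lower bound | Our lower bound | Algorithm |
|---|---|---|---|---|
| unit | additive error | 1 | **2** | 3 [12] |
| $\{0,1\}$ | ratio | 2 | **3** | 3 [7] |
| arbitrary | ratio | 2 | **3** | 6 [13] |

Table 1: Bounds for Minimum Battery $k$-Broadcast. The lower bounds assume $\mathrm P\ne\mathrm{NP}$, and ours hold for every sufficiently large constant $k$.

The construction also gives an example that needs no complexity assumption.

**Theorem 1.3** *For every sufficiently large $k$ there is a network without limited edges that has a fractional 1-solution but no integral 2-solution.*

Truncate the fractional solution at $k$ and spread it over $k$ copies of each edge. The result is a point of the polytope $P_k$ of [13]. So the rounding statement [13, Corollary 3.1] for outconnectivity is false for every $\beta<3$, even with unit weights.

In a 2-solution each weak node has one spare transmission, and the proof forces it to be wasted. We do this in two ways. A node that is meant to choose one of several edges is put on a path that the solution has to use. A node that is meant to forward only one message is made to serve an additional receiver. A 1-solution must pay these charges too. We therefore arrange that it loses only a few nodes, which it can do without, whereas on a negative instance a 2-solution is charged on all the nodes needed for a contradiction.

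Section 2 develops two combinatorial tools. Section 3 treats networks with limited edges. Section 4 removes the limited edges and proves the theorems, and Section 5 concludes.

## 2 Block Systems and Selectors

### 2.1 Block systems

**Definition 2.1** *A* $D$-block system $(U,\mathcal Q,\mathcal C)$ *consists of a finite set $U$, a partition $\mathcal Q$ of $U$ into* blocks *of size $D$, and a family $\mathcal C$ of nonempty subsets of $U$, each having at most one element in every block.*

- *It is* $q$-bounded *if every set of $\mathcal C$ has at most $q$ elements and every element lies in at most $q$ sets of $\mathcal C$.*
- *A* cover *is a vector $\lambda\in[0,1]^U$ with $\lambda(Q)=1$ for all $Q\in\mathcal Q$ and $\lambda(C)\ge1$ for all $C\in\mathcal C$.*
- *A* hitting set *is a subset of $U$ that meets every set of $\mathcal C$. The system is* $\varepsilon$-rigid *if every hitting set entirely contains at least $(1-\varepsilon)|\mathcal Q|$ blocks.*

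**Lemma 2.1** *For all $D\ge2$ and $0<\varepsilon<1$, some $\varepsilon$-rigid $D$-block system has a cover.*

**Proof:** Take $\lceil D/\varepsilon\rceil$ blocks, and let $\mathcal C$ consist of all sets of $D$ elements from distinct blocks. The constant vector $1/D$ is a cover. The complement of a hitting set meets at most $D-1$ blocks. $\square$

For hardness we use Label Cover, in the following form. It comes from the PCP theorem [1] and parallel repetition [14], applied to the regular formulas of [6].

**Theorem ([1, 6, 14])** *For every $\eta>0$ there are finite sets $\Sigma,\Sigma'$, an integer $\Delta$, and a polynomial time algorithm that turns a 3-CNF formula $\varphi$ into a bipartite graph with sides $I,J$ and a map $\pi_{ij}:\Sigma\to\Sigma'$ for every edge $ij$. All degrees are at most $\Delta$, and the nodes of $I$ have the same positive degree. If $\varphi$ is satisfiable, some labeling $\sigma$ has $\pi_{ij}(\sigma_i)=\sigma_j$ on every edge. Otherwise, every labeling satisfies at most an $\eta$ fraction of these equations.*

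The next lemma is a variant of standard covering gaps. It encodes labels by partitions, as in Lund and Yannakakis [11] and Feige [6], and its gap resembles that of [4] for hypergraph vertex cover. We include a proof because we need the block structure.

**Lemma 2.2** *For all $D\ge2$ and $0<\varepsilon<1$ there are an integer $q$ and a polynomial time algorithm that turns a 3-CNF formula $\varphi$ into a $q$-bounded $D$-block system. If $\varphi$ is satisfiable, the system has an integral cover. Otherwise it is $\varepsilon$-rigid.*

**Proof:** Choose $\ell$ with $D(1-1/D)^\ell\le\varepsilon/2$, and take the Label Cover instance for $\eta=\varepsilon/(2\ell^2)$. For every $i\in I$ and every function $g:\Sigma\to[D]$, create the block $\{(i,g,a):a\in[D]\}$. Let $U_i$ be the union of the blocks of $i$. For $\sigma\in\Sigma$, put
$$R_i(\sigma)=\{(i,g,g(\sigma)) : g:\Sigma\to[D]\}.$$

Consider any $j\in J$ and any two neighbors $i,i'$ of $j$, possibly equal. Put into $\mathcal C$ every nonempty $C\subseteq U_i\cup U_{i'}$ that has at most one element per block and meets $R_i(\sigma)\cup R_{i'}(\sigma')$ for all $\sigma,\sigma'$ with $\pi_{ij}(\sigma)=\pi_{i'j}(\sigma')$. Since $D$, $|\Sigma|$ and $\Delta$ are constants, the system is $q$-bounded for a constant $q$. If a labeling satisfies every edge, then the characteristic vector of $\bigcup_iR_i(\sigma_i)$ is a cover.

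Now suppose that a hitting set $H$ fails to contain more than an $\varepsilon$ fraction of the blocks. From each block not contained in $H$, pick one element outside $H$, and let $Z$ be the set of picked elements. Call $i$ *open* if more than an $\varepsilon/2$ fraction of its blocks meet $Z$. More than an $\varepsilon/2$ fraction of $I$ is open.

Let $L_i=\{\sigma:R_i(\sigma)\cap Z=\emptyset\}$. If the block of $(i,g)$ meets $Z$, then $g(L_i)\ne[D]$. This holds for at most a $D(1-1/D)^{|L_i|}$ fraction of the functions $g$. Hence $|L_i|<\ell$ for every open $i$.

Let $i,i'$ be open neighbors of $j$, possibly equal. The set $Z\cap(U_i\cup U_{i'})$ is nonempty and has at most one element per block. It misses $H$, so it is not in $\mathcal C$. Therefore some $\sigma\in L_i$ and $\sigma'\in L_{i'}$ satisfy $\pi_{ij}(\sigma)=\pi_{i'j}(\sigma')$. In particular, $L_i\ne\emptyset$.

Label every open $i$ by a uniformly random member of $L_i$. For every $j$ with an open neighbor, fix one such neighbor $i'$, draw $\sigma'\in L_{i'}$ uniformly and independently, and label $j$ by $\pi_{i'j}(\sigma')$. Each edge at an open node is satisfied with probability at least $1/\ell^2$. Some labeling thus satisfies more than an $\eta$ fraction of the edges, so $\varphi$ is satisfiable. $\square$

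### 2.2 Selectors

A selector makes many copies of one choice among three elements. It plays the role of the implication chains that bound the number of occurrences in satisfiability [15]. It must also tolerate the loss of any one of a fixed number of classes of its parts.

A *switch* is an object with two or three *outlets*. A *fork* is a triple $(F;e,e')$, where $F$ is a set of outlets and $e,e'$ are two more outlets. A *setting* declares some outlets *active*. It *satisfies* the fork if some outlet of $F$ is active, or both $e$ and $e'$ are active. A setting is *valid* if it satisfies all forks and every switch has at most one active outlet. A switch with no active outlet is *idle*.

**Definition 2.2** *A* selector *of length $s$ for a three-element set $X$ has a master switch with outlets $\mu_a$, $a\in X$, and a separate* chain *for every $a\in X$. The chain of $a$ has switches*
$$p_i,\ \bar p_i,\ c_i,\ \bar c_i,\ d_i,\ \bar d_i,\ o_i\qquad(1\le i\le s),$$
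*each with two outlets marked $+$ and $-$. Its forks are*

$$
\begin{array}{lll}
\text{(F1)} & (\{\mu_a\};\ p_1^-,\ \bar p_1^-), &\\
\text{(F2)} & (\{p_i^+\};\ c_i^-,\ d_i^-)\ \text{ and }\ (\{\bar p_i^+\};\ \bar c_i^-,\ \bar d_i^-), & 1\le i\le s,\\
\text{(F3)} & (\{p_{i+1}^-,\bar p_{i+1}^-\};\ c_i^+,\ \bar c_i^+), & 1\le i<s,\\
\text{(F4)} & (\{o_i^-\};\ d_i^+,\ \bar d_i^+), & 1\le i\le s.
\end{array}
$$

*The outlets $o_1^+,\dots,o_s^+$ of this chain are the* $a$-outputs. *A* twin *consists of two disjoint selectors of length $s$ for $X$.*

Two switches have the same *type* if they lie in the same chain and their names differ only in the index $i$. Each master has its own type. A twin thus has $2(1+3\cdot7)=44$ types, whatever the value of $s$. Every outlet lies in at most one fork, and the outputs lie in none. The outlets of any fork belong to switches of pairwise distinct types.

**Lemma 2.3** *A twin for $X$ has the following properties.*

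1. *In a valid setting, at most two elements $a\in X$ have an active $a$-output.*
2. *For every type $u$ and every $a\in X$, there is a valid setting in which all switches of type $u$ are idle and one of the two selectors has all its $a$-outputs active.*

**Proof:** Suppose that $o_i^+$ is active in the chain of $a$. By (F4), $d_i^+$ and $\bar d_i^+$ are active, and by (F2) so are $p_i^+$ and $\bar p_i^+$. If $i>1$, then (F3) forces $c_{i-1}^+$ and $\bar c_{i-1}^+$, and (F2) forces $p_{i-1}^+$ and $\bar p_{i-1}^+$. By induction $p_1^+$ is active, and (F1) forces $\mu_a$. Each selector therefore has active outputs for at most one element, which proves part 1.

For part 2, let the *base setting* of a selector activate all the $-$ outlets and nothing else. It is valid. In the selector that does not contain type $u$, change the base setting by activating $\mu_a$ and turning the whole chain of $a$ to $+$. This is valid and activates all $a$-outputs.

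In the other selector, use the base setting if $u$ is the master. Otherwise $u$ lies in the chain of some $a'$. Start from the base setting, activate $\mu_{a'}$, and change this chain as follows, for all $i$.

- If $u$ is $p$, make $p_i$ idle. Then (F1) holds through $\mu_{a'}$, and (F3) holds through $\bar p_{i+1}^-$.
- If $u$ is $c$ or $d$, turn $p_i$ to $+$ and make $c_i,d_i$ idle. Then (F1) and (F3) hold as before, and the first fork of (F2) holds through $p_i^+$.
- If $u$ is $o$, make $o_i$ idle and turn the rest of the chain to $+$. Then (F1) holds through $\mu_{a'}$, and the other forks hold through their $+$ outlets.

The forks not mentioned hold as in the base setting. The barred types are symmetric. $\square$

## 3 Broadcast with Limited Edges

To *boost* a node is to add an ordinary edge from $r$ to it. A network with $m$ limited edges is *$\theta$-infeasible* if it has no integral 2-solution even after any set of at most $\theta m$ nodes is boosted.

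**Lemma 3.1** *For every $q$ there is a $k_0$ such that for every $k\ge k_0$ there is a $\theta\in(0,1)$ with the following property. From a $q$-bounded 3-block system and a $q$-bounded 44-block system, one can build in polynomial time a network $N$ such that:*

1. *If both systems have covers, then $N$ has a 1-solution. It can be taken integral if both covers are integral.*
2. *If both systems are $\frac14$-rigid, then $N$ is $\theta$-infeasible.*

The rest of this section proves the lemma. Denote the 3-block system by $(U_1,\mathcal X,\mathcal A)$ and the 44-block system by $(U_2,\mathcal Q,\mathcal C)$. Let $X(a)$ be the block containing $a\in U_1$. Identify the elements of each $Q\in\mathcal Q$ with the 44 types. Put
$$s=q^{44q},\qquad k_0=6q^{45}s .$$

### 3.1 The construction

Edges are ordinary unless stated otherwise.

**Switches.** A *placement* of $Q\in\mathcal Q$ is a map $\tau:Q\to\mathcal C$ with $u\in\tau(u)$ for all $u\in Q$. A block has at most $q^{44}$ placements. Every placement is injective, since no set of $\mathcal C$ has two elements in $Q$.

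For every $X\in\mathcal X$, every $Q\in\mathcal Q$ and every placement $\tau$ of $Q$, create a twin $(X,Q,\tau)$ of length $s$ for $X$. The switches of these twins are the weak nodes of $N$.

**Zones.** For every $X\in\mathcal X$ and $C\in\mathcal C$, create a *hub* $h$ and a *terminal* $t$, with $k-1$ limited edges from $h$ to $t$. For each $u\in C$, add a directed path from $h$ to $t$, called the *lane* $(X,C,u)$. Its inner nodes, in any order, are the switches of type $u$ in all twins $(X,Q,\tau)$ with $u\in Q$ and $\tau(u)=C$. Add an edge from $t$ to every switch on these lanes.

The hub, the terminal and these switches form the *zone* $(X,C)$. Every switch lies on exactly one lane, and a zone has at most $q^{45}s$ switches.

**Forks.** The *home* of a fork $(F;e,e')$ is the zone containing the switch of $e$. Since placements are injective, the switches of $F\cup\{e'\}$ lie outside the home. Let $h$ be the hub of the home. Create two nodes $y,z$ for this fork, and add:

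- an edge to $y$ for each outlet in $F\cup\{e\}$, leaving the switch of that outlet;
- an edge to $z$ for the outlet $e'$, leaving its switch;
- the edges $yz$ and $hz$;
- $k-1$ limited edges from $h$ to $y$, and one limited edge from $z$ to $h$.

Let $n_h$ be the number of forks whose home has hub $h$. Then $n_h\le3q^{45}s\le k/2$. Add $k-n_h$ limited edges from $r$ to $h$. Exactly $k$ edges now enter $h$, and all of them are limited.

**Jobs.** For every $Q\in\mathcal Q$, every $A\in\mathcal A$ and every tuple $(\tau_a)_{a\in A}$ of placements of $Q$, create a *job* node $(Q,A,(\tau_a))$, with $k-1$ limited edges from $r$. For each $a\in A$, take one $a$-output from each of the two selectors of the twin $(X(a),Q,\tau_a)$. For each output taken, add an edge from its switch to the job.

A given selector is asked for an $a$-output by at most $q\cdot q^{44(q-1)}\le s$ jobs, so we use each output at most once. Every outlet now corresponds to at most one edge, and we identify it with that edge when there is one.

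We have $|\mathcal A|\le3q|\mathcal X|$ and $|\mathcal C|\le44q|\mathcal Q|$. Hence $N$ has at most $\kappa|\mathcal X||\mathcal Q|$ edges, where $\kappa\ge1$ depends only on $q$ and $k$. Put $\theta=1/(4q\kappa)$.

### 3.2 From covers to a 1-solution

Let $\lambda_1,\lambda_2$ be covers of the two systems. For each twin $(X,Q,\tau)$, draw $a\in X$ according to $\lambda_1$ and $u\in Q$ according to $\lambda_2$, and take the setting of Lemma 2.3(2). Define $x$ as follows.

- An outlet gets the probability that it is active.
- Every edge of the lane $(X,C,u)$ gets $\lambda_2(u)$.
- Limited edges get 1, and all remaining edges get $k$.

If both covers are integral, so is $x$. A switch of type $u$ spends $\lambda_2(u)$ on its lane and at most $1-\lambda_2(u)$ on its outlets. So the degree constraints hold.

Since the settings are valid, every fork satisfies
$$x(F\cup\{e\})\ge1\qquad\text{and}\qquad x(F\cup\{e'\})\ge1. \tag{1}$$
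At a job $(Q,A,(\tau_a))$, the two outputs taken for $a$ have total value at least $\lambda_1(a)$. Its outputs therefore have total value at least $\lambda_1(A)\ge1$.

Let $\emptyset\ne S\subseteq V\setminus\{r\}$. We check that $x(\delta^{in}(S))\ge k$.

*Case 1: $S$ contains at least two hubs.* Each of them receives at least $k/2$ directly from $r$.

*Case 2: $S$ contains exactly one hub $h$.* It suffices to send $k$ units of flow to $h$ from $r$ and the other hubs, within the capacities $x$. Send $k-n_h$ units directly from $r$. For each fork whose home has hub $h$, use (1) to split one unit among the outlets of $F\cup\{e'\}$. Such an outlet leaves a switch $v$ in another zone, say with hub $h'$ and terminal $t'$. Route its share along $h',t',v,y,z,h$, omitting $y$ for the outlet $e'$. These routes carry $n_h\le k-1$ units in total, so they fit on the edges from $h'$ to $t'$ and from $t'$ to $v$. The remaining edges of a route are private to its fork and have enough capacity.

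*Case 3: $S$ contains no hub.* If $S$ contains the terminal of a zone $(X,C)$, then it receives $k-1$ on limited edges and at least $\lambda_2(C)\ge1$ on the lanes of that zone. Suppose that $S$ contains no terminal. If it contains a switch or a node $z$, that node receives $k$ from a terminal or a hub. Otherwise $S$ consists of nodes $y$ and jobs. Each of these receives $k-1$ on limited edges and at least 1 on outlets.

This proves part 1.

### 3.3 From rigidity to infeasibility

Assume that both systems are $\frac14$-rigid. Boost at most $\theta m$ nodes, and suppose that $x$ is an integral 2-solution. Declare an outlet active if it has an edge of positive value. Call a lane *busy* if all its edges have positive value. A switch on a busy lane has at most one active outlet.

A zone is *spoiled* if it contains a boosted node, or if it is the home of a fork whose node $y$ or $z$ is boosted.

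**Claim 3.2** *An unspoiled zone has a busy lane, and every fork with this home is satisfied. A job that is not boosted is entered by an active output.*

**Proof:** Suppose that every lane of the zone has an edge of value 0, and choose one on each lane. Let $S$ consist of the terminal and all switches that follow the chosen edges on their lanes. A switch is entered only from its predecessor on the lane and from the terminal. So the only edges entering $S$ are the chosen edges and $k-1$ limited edges, a contradiction.

Next, consider a fork $(F;e,e')$ with this home. The set $\{y\}$ is entered by $k-1$ limited edges and by $F\cup\{e\}$. Hence an outlet of $F\cup\{e\}$ is active.

Now let $S$ be the zone together with the nodes $y,z$ of this fork. The edges $e$ and $zh$ lie inside $S$. So $S$ is entered only by the other $k-1$ limited edges into $h$ and by $F\cup\{e'\}$. Hence an outlet of $F\cup\{e'\}$ is active. Together, these two conclusions say that the fork is satisfied.

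Finally, a job that is not boosted is entered only by $k-1$ limited edges and by its outputs. $\square$

For every zone $(X,C)$, choose an element $u_{X,C}\in C$. If the zone is unspoiled, choose it so that the lane $(X,C,u_{X,C})$ is busy. For each $X$, the set $H_X=\{u_{X,C}:C\in\mathcal C\}$ is a hitting set of the 44-block system.

Call a pair $(X,Q)$ *bad* if at least one of the following holds.

1. $Q\not\subseteq H_X$.
2. Some zone $(X,C)$ with $C\cap Q\ne\emptyset$ is spoiled.
3. Some job $(Q,A,(\tau_a))$ with $A\cap X\ne\emptyset$ is boosted.

By rigidity, at most a quarter of all pairs satisfy condition 1. A boosted node either spoils one zone or is a job, so it accounts for at most $q$ pairs in conditions 2 and 3. Since $q\theta m\le|\mathcal X||\mathcal Q|/4$, at most half of all pairs are bad. Fix $Q$ such that $(X,Q)$ is bad for at most half of the blocks $X$. Call these blocks bad and the others good.

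Let $X$ be good. Every $u\in Q$ equals $u_{X,C}$ for some $C$, and we set $\tau_X(u)=C$. This defines a placement of $Q$. All zones $(X,\tau_X(u))$ are unspoiled. So every switch of the twin $(X,Q,\tau_X)$ lies on a busy lane, and every fork of this twin is satisfied. Its setting is therefore valid. By Lemma 2.3(1), the set $B_X$ of elements $a\in X$ with an active $a$-output in this twin has size at most two.

Let $H\subseteq U_1$ be the union of the bad blocks and of the sets $B_X$ for good $X$. We claim that $H$ meets every $A\in\mathcal A$. This is clear if $A$ meets a bad block. Otherwise the job $(Q,A,(\tau_{X(a)})_{a\in A})$ is not boosted. By Claim 3.2 one of its outputs is active, so $a\in B_{X(a)}$ for some $a\in A$.

Thus $H$ is a hitting set of the 3-block system that entirely contains at most half of its blocks. This contradicts rigidity, and Lemma 3.1 is proved. $\square$

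## 4 Proof of Theorems 1.1 and 1.3

It remains to enforce the edge limits by batteries. Subdividing a limited edge by a weak node is not enough, because a 2-solution can pass that node twice. A third block system will take away the second pass on almost all edges.

**Lemma 4.1** *Let $N$ be a network, let $0<\theta<1$, and let $(U,\mathcal Q,\mathcal C)$ be a $D$-block system with $D\ge4/\theta$. For fixed $k$, one can build in polynomial time a network $G$ without limited edges such that:*

1. *If $N$ has a 1-solution and the system has a cover, then $G$ has a 1-solution. It can be taken integral if both are integral.*
2. *If $N$ is $\theta$-infeasible and the system is $\frac\theta2$-rigid, then $G$ has no integral 2-solution.*

**Proof:** Take a copy $N_u$ of $N$ for every $u\in U$, and identify their roots. For every limited edge $e$ of $N$, with copy $e_u$ in $N_u$, do the following.

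- Replace each $e_u$ by a directed path $P(e,u)$ of ordinary edges. Its inner nodes are new weak nodes, called *relays*. The path has $k$ separate relays for every set $C\in\mathcal C$ containing $u$. Add an edge from the head of $e_u$ to every relay of the path.
- For each $C\in\mathcal C$, create a *sink* $(e,C)$. For every $u\in C$, add edges to this sink from the $k$ relays of $P(e,u)$ that belong to $C$.
- For each block $Q$, create a weak *backup* node $(e,Q)$. Add an edge to it from $r$, and an edge from it to the head of $e_u$ for every $u\in Q$. The latter is the *backup edge* of $e_u$.

The ends of limited edges are not weak, so the old weak nodes gain no edges.

*Part 1.* Let $\lambda$ be the cover. Keep the given solution on the ordinary edges of every copy. Put $1-\lambda(u)$ on the edges of $P(e,u)$. Put $\lambda(u)$ on the edges from its relays to sinks, and on the backup edge of $e_u$. Put $k$ on the edges from heads to relays and from $r$ to backup nodes. Every relay and every backup node spends exactly 1. The vector is integral if the given solution and $\lambda$ are.

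Let $S$ be a nonempty node set avoiding $r$. If $S$ contains a backup node, it receives $k$ from $r$. Assume that it contains none.

Suppose that $S$ meets the original nodes of some $N_u$ in a nonempty set $S_u$. An ordinary edge of $N_u$ entering $S_u$ also enters $S$. For a limited edge $e_u$ entering $S_u$, both its backup edge and some edge of $P(e,u)$ enter $S$, and together they contribute 1. Hence $S$ receives at least $k$.

Otherwise $S$ consists of relays and sinks. A relay in $S$ receives $k$ from the head of its path. If $S$ has no relay, then a sink $(e,C)$ in $S$ receives $k\lambda(C)\ge k$.

*Part 2.* Suppose that $x$ is an integral 2-solution of $G$. For each limited edge $e$ of $N$, let
$$H_e=\{u\in U:\ \text{some edge of }P(e,u)\text{ has value at most }1\}.$$
Every sink $(e,C)$ is entered by an edge of positive value from a relay of some $P(e,u)$ with $u\in C$. That relay spends at most 1 on its path, so $u\in H_e$. Thus $H_e$ is a hitting set, and rigidity gives $|U\setminus H_e|\le\theta|U|/2$. Moreover, each backup node uses at most two edges. So at most $2|U|/D\le\theta|U|/2$ copies of $e$ have a backup edge of positive value.

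Call $e_u$ *exceptional* if $u\notin H_e$ or its backup edge has positive value. Each of the $m$ limited edges of $N$ has at most $\theta|U|$ exceptional copies. Hence some $N_u$ has at most $\theta m$ exceptional edges. Boost their heads in $N_u$. Define $x'$ on this boosted network to be $x$ on its old ordinary edges, 1 on its limited edges, and $k$ on the boosting edges. The degree constraints hold with bound 2.

Let $S$ be a nonempty node set of $N_u$ avoiding $r$. If $S$ contains a boosted node, it receives $k$ under $x'$. Otherwise no limited edge with head in $S$ is exceptional. Extend $S$ to a node set $S^+$ of $G$ by treating each limited edge $e_u$ with head in $S$ as follows.

- If its tail is in $S$, add all relays of $P(e,u)$.
- If its tail is not in $S$, choose an edge of $P(e,u)$ of value at most 1, and add the relays that follow it.

The set $S^+$ is entered only by the ordinary edges of $N_u$ entering $S$, by one chosen edge for each limited edge entering $S$, and by backup edges of value 0. Therefore
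$$x'(\delta^{in}(S))\ \ge\ x(\delta^{in}(S^+))\ \ge\ k .$$
So $x'$ is an integral 2-solution of the boosted copy, contradicting $\theta$-infeasibility. $\square$

**Proof of Theorem 1.1:** Given a 3-CNF formula $\varphi$, apply Lemma 2.2 with $\varepsilon=1/4$, once for $D=3$ and once for $D=44$. Both systems are $q$-bounded for an absolute constant $q$. Fix any $k\ge k_0(q)$, and let $N$ and $\theta$ be given by Lemma 3.1. Note that $\theta$ does not depend on $\varphi$.

Apply Lemma 2.2 to $\varphi$ once more, with $D=\lceil4/\theta\rceil$ and $\varepsilon=\theta/2$. Build $G$ by Lemma 4.1, and merge any parallel edges. All parameters are constants, so the reduction runs in polynomial time.

If $\varphi$ is satisfiable, all three systems have integral covers, and $G$ has an integral 1-solution. If $\varphi$ is unsatisfiable, all three systems have the required rigidity, and $G$ has no integral 2-solution. By Edmonds' theorem these are the two cases of Theorem 1.1. $\square$

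**Proof of Theorem 1.3:** Repeat the construction, taking all three systems from Lemma 2.1. The first two are fixed finite systems, so they are $q$-bounded for an absolute constant $q$. Each of the three systems has a cover and also has the required rigidity. Both parts of Lemmas 3.1 and 4.1 therefore apply at once. The resulting network has a 1-solution and no integral 2-solution. $\square$

## 5 Conclusions

Unless P = NP, the ratio 6 of [13] for Minimum Battery $k$-Broadcast cannot be improved below 3, and 3 is the exact threshold for weights in $\{0,1\}$. Under the same assumption, the best additive error for unit weights is either 2 or 3, whereas the undirected problem admits error 1. We do not determine which of these two values is correct. Our bounds need a very large constant $k$, and they say nothing about a single arborescence. It would be interesting to find the smallest number of rounds for which one extra transmission is not enough.
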